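# Confidence Sets for Linear Functionals in Reproducing Kernel Hilbert Spaces: Counterexamples, Corrections and Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment aimed at a few linear functionals of an unknown function should ideally come with error bounds that ignore the rest of that function. The main theorem of Mutný and Krause (2022) states such a bound for kernel ridge regression under any adaptive design. It cannot be proved at full strength, because it is false: it fails for a deterministic design in two dimensions, and no other estimator repairs it. We give a short proof of a corrected theorem, using one scalar Gaussian integral and one matrix identity. The correction implies the original inequality whenever the design is orthogonal for the functional. Otherwise it adds one computable term, whose coefficient is optimal. We also correct their fixed-design theorem and refute their bandit regret bound.

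## 1 Introduction

Experimental design asks where to measure so that a quantity of interest can be estimated well. Confidence sets turn the measurements into a guarantee and tell a sequential experimenter when to stop.

We work in the model of Mutný and Krause (2022), cited below as MK. Query $x_t$ returns

$$y_t=\theta^\top\Phi(x_t)+\epsilon_t,\qquad \theta^\top V_0\theta\le\lambda^{-1}.$$

Here $\Phi$ is the feature map of a separable reproducing kernel Hilbert space $\mathcal H$, the operator $V_0$ is positive definite, and $\top$ denotes inner products and adjoints. The target is $C\theta$, for a known linear map $C$ from $\mathcal H$ onto $\mathbb R^p$. As MK's formulas require, $V_0^{-1/2}\Phi(x)\in\mathcal H$ and $CV_0^{-1/2}$ is bounded. We write $\|v\|_D^2=v^\top Dv$, and take $\delta,\delta'\in(0,1)$.

**Sequential designs.** For a filtration $(\mathcal F_t)$, the query $x_t$ is $\mathcal F_{t-1}$-measurable, the noise $\epsilon_t$ is $\mathcal F_t$-measurable, and

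$$\mathbb E[e^{h\epsilon_t}\mid\mathcal F_{t-1}]\le e^{h^2\sigma^2/2}\qquad\text{for all }h\in\mathbb R.$$

This includes MK's independent sub-Gaussian noise. A design is *fixed* if its queries are deterministic. We take MK's Theorem 3, on adaptive designs, as their main theorem, and treat their other two main-text theorems as well.

**Contributions.** **A)** We refute MK's Theorem 3 and give a short, self-contained proof of a corrected version for all adaptive designs. **B)** We show that the correction is sharp, and determine exactly which fixed designs satisfy the original inequality under replication. **C)** We prove MK's fixed-design ridge bound as stated. Their interpolation theorem holds for $p=1$ and needs a different bias constant in general. **D)** We show that their bandit algorithm can have linear regret.

## 2 Background and Related Work

**Self-normalized bounds.** The standard adaptive confidence ellipsoid comes from the method of mixtures (de la Peña et al., 2009; Abbasi-Yadkori et al., 2011). Abbasi-Yadkori (2012) extends it to Hilbert spaces through Gaussian measures, and Whitehouse et al. (2023) do so through truncation. Flynn and Reeb (2024) and Kirschner et al. (2025) obtain the sharper form with the parameter norm under the square root. Our Lemma 1 is this known inequality. Its proof is the sequential mixing of those two papers, written as a scalar computation that is the same in every dimension. We claim no new concentration technique. Lemma 2 and its proof specialize Hsu et al. (2012).

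**The price of adaptivity.** Adaptive sampling can inflate the error of a single coordinate by a dimension-dependent factor (Lattimore and Szepesvári, 2020, Exercise 20.2; Khamaru et al., 2021). Lattimore (2023) and Hu and Simchi-Levi (2026) give kernel lower bounds in continuous and discrete time, respectively. These results already conflict with a general dimension-free bound. Our Proposition 5 uses the same mechanism, steering a query by past noise, to identify an exact coefficient.

**Nuisance parameters and aliasing.** Lin et al. (2023) obtain low-dimensional least-squares bounds when the nuisance covariates are i.i.d., by showing that their interaction with the target covariates is small. This is the closest result we know to Theorem 3(b), which measures that interaction on the realized design. Alias matrices are classical (Box and Wilson, 1951). MK's Appendix B.4, following Mutný et al. (2020), regresses on the projected data and bounds the resulting bias. Theorem 3(a) uses that decomposition but moves the bias into the target.

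## 3 Estimators and Information Matrices

Let $X_t$ have rows $\Phi(x_1)^\top,\dots,\Phi(x_t)^\top$, and put $K_t=X_tV_0^{-1}X_t^\top$. We omit $t$ when it is clear.

**Interpolation.** The estimate of $C\theta$ is $Ly$, where

$$L=CV_0^{-1}X^\top K^{-1},\qquad W_\dagger=(LL^\top)^{-1}.$$

As in MK, both inverses are assumed to exist when this estimator is used.

**Ridge regression.** The estimate and its information matrix are

$$\hat\theta_t=V_0^{-1}X_t^\top(\lambda\sigma^2I+K_t)^{-1}y,\qquad W_t=\big(C(\lambda V_0+\sigma^{-2}X_t^\top X_t)^{-1}C^\top\big)^{-1}.$$

**Projected data.** Decompose $X_t=Z_tC+J_tV_0^{1/2}$ with $CV_0^{-1/2}J_t^\top=0$. Define

$$S=(CV_0^{-1}C^\top)^{-1},\qquad \Omega_t=\sigma^{-2}Z_t^\top Z_t+\lambda S.$$

The projected and full information gains are

$$\gamma_t^C=\log\frac{\det\Omega_t}{\det(\lambda S)},\qquad \gamma_t=\log\det\Big(I+\frac{K_t}{\lambda\sigma^2}\Big).$$

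## 4 Confidence Sets for Fixed Designs

Put $\xi(\delta)=p+2\sqrt{p\log(1/\delta)}+2\log(1/\delta)$. The next two results are proved in Appendix A.2.

**Theorem 1 (Interpolation, corrected).** *Let $\nu_*=\|W_\dagger^{1/2}(C-LX)V_0^{-1/2}\|_{\rm op}$. For a fixed design,*

$$\mathbb P\Big(\|Ly-C\theta\|_{W_\dagger}\ge\sigma\sqrt{\xi(\delta)}+\nu_*/\sqrt\lambda\Big)\le\delta.$$

**Proposition 2 (Ridge regression, as stated in MK).** *For a fixed design and a fixed $t$,*

$$\mathbb P\Big(\|C(\hat\theta_t-\theta)\|_{W_t}\ge\sqrt{\xi(\delta)}+1\Big)\le\delta.$$

The quantity $\nu_*/\sqrt\lambda$ is the supremum of the bias over admissible $\theta$. Letting $\sigma\to0$ therefore shows that it cannot be reduced.

MK's Theorem 1 replaces $\nu_*$ by any $\nu$ with $\|(C-LX)V_0^{-1/2}\|_F\le\nu\|L\|_F$. If $p=1$, then $W_\dagger^{1/2}=1/\|L\|_F$, so $\nu_*\le\nu$ and their statement follows. The same holds for any $p$ if $\nu=0$. In general, both their theorem and the inequality $\nu_*\le\nu$ claimed in their Appendix A.1 fail.

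**Example 1.** Take $\mathcal H=\mathbb R^3$, $V_0=I$, $\lambda=\sigma=1$, and standard Gaussian noise. Query the first two basis vectors, and let

$$C=\begin{pmatrix}N&0&0\\0&1&N\end{pmatrix},\qquad\theta=(0,0,1).$$

Then $L=\operatorname{diag}(N,1)$ and $\|C-LX\|_F=N\le\|L\|_F$, so $\nu=1$ is allowed. However,

$$\|Ly-C\theta\|_{W_\dagger}^2=\epsilon_1^2+(\epsilon_2-N)^2.$$

This exceeds $(\sqrt{\xi(\delta)}+1)^2$ with probability tending to one as $N\to\infty$.

## 5 Confidence Sets for Adaptive Designs

MK's Theorem 3 asserts that, with probability $1-\delta$, for all $t\ge0$,

$$\|C(\hat\theta_t-\theta)\|_{\Omega_t}\le1+\sqrt{\gamma_t^C+2\log(1/\delta)}.\tag{1}$$

**Example 2 (Inequality (1) is false).** Take $\mathcal H=\mathbb R^2$, $V_0=I$, $\lambda=\sigma=1$, and standard Gaussian noise. Let

$$C=(1,0),\qquad\theta=(1,-1)/\sqrt2,\qquad\Phi(x_t)=(1,1)\ \text{ for all }t.$$

Then $y_t=\epsilon_t$ and $\Omega_t=1+t$, and almost surely

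$$C\hat\theta_t=\frac{\epsilon_1+\dots+\epsilon_t}{1+2t}\longrightarrow0.$$

The left side of (1) is asymptotic to $\sqrt{t/2}$, while the right side is $O(\sqrt{\log t})$. So, almost surely, (1) fails for all large $t$.

Changing the estimator does not help. The parameters $\theta$ and $-\theta$ generate the same data, and their targets are $\sqrt2$ apart. Any interval shorter than $\sqrt2$ therefore has coverage at most $1/2$ under one of them. The length of the interval in (1) tends to zero.

Two steps in MK's Appendix B.3 are invalid. The noise estimate deletes $JJ^\top$ from an inverse inside a norm, which can decrease that norm. The bias estimate bounds an $\Omega_t$-norm by a $W_t$-norm, although $W_t\preceq\Omega_t$. The underlying problem is that $\Omega_t$ does not record how the target is confounded with the rest of $\theta$.

**Definition 1 (Aliasing).** The *aliased functional* and the *aliasing coefficient* are

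$$C_t=C+\sigma^{-2}\Omega_t^{-1}Z_t^\top J_tV_0^{1/2},\qquad\rho_t=\sqrt{1-\lambda_{\min}(\Omega_t^{-1}W_t)}.$$

The design is *orthogonal at time $t$* if $Z_t^\top J_t=0$.

The proof below shows that $\rho_t\in[0,1)$, and that orthogonality, $C_t=C$ and $\rho_t=0$ are equivalent.

**Theorem 3 (Ridge regression under adaptive designs, corrected).** *For any adaptive design, put*

$$\beta_t=\sqrt{1+\gamma_t^C+2\log(1/\delta)},\qquad\bar\beta_t=\sqrt{1+\gamma_t+2\log(1/\delta')}.$$

*(a) With probability at least $1-\delta$, for all $t\ge0$,*

$$\|C_t(\hat\theta_t-\theta)\|_{\Omega_t}\le\beta_t.$$

*On this event, (1) holds at every time at which the design is orthogonal.*

*(b) With probability at least $1-\delta-\delta'$, for all $t\ge0$,*

$$\|C(\hat\theta_t-\theta)\|_{\Omega_t}\le\beta_t+\frac{\rho_t}{\sqrt{1-\rho_t^2}}\,\bar\beta_t,\qquad\|C(\hat\theta_t-\theta)\|_{W_t}\le\beta_t+\rho_t\bar\beta_t.$$

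Part (a) keeps MK's hypotheses, estimator and norm, with a smaller radius. Only the functional changes. Orthogonality is compatible with adaptivity: if queries come in pairs whose rows in $(Z,J)$ are $(z,j)$ and $(z,-j)$, it holds at all even times, however the pairs are chosen.

The proof, in Appendix A.1, projects the normal equation of ridge regression onto the target. It needs no bias–variance split, infinite-dimensional Gaussian measure, limiting argument or auxiliary matrix-ordering lemma.

## 6 Geometry, Dimension and Sharpness

The first result shows that the orthogonality condition in Theorem 3(a) is the right one. Proofs for this section are in Appendix B.

**Proposition 4 (Necessity of orthogonality).** *Fix a finite design and i.i.d. $\mathcal N(0,\sigma^2)$ noise. The following are equivalent:*

1. *The design is orthogonal.*
2. *For every $n$, every $\delta$ and every admissible $\theta$, inequality (1) holds with probability at least $1-\delta$ after $n$ replications of the design.*

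One might try to rescue (1) by using the weaker $W_t$-norm. This also fails, and neither coefficient of $\bar\beta_t$ in Theorem 3(b) can be reduced by a constant factor.

**Proposition 5 (Optimality of the added term).** *Let $\rho,c\in(0,1)$. There are adaptive designs in $\mathbb R^{d+1}$, $d\ge1$, with $p=1$, uniformly bounded features and independent random-sign noise, for which the following holds at $t=d+1$. The numbers $\Omega_t$, $W_t$ and $\gamma_t^C$ do not depend on $d$, we have $\rho_t=\rho$, and $\gamma_t\to\infty$. For all large $d$, with probability one,*

$$\|C(\hat\theta_t-\theta)\|_{W_t}=\sqrt{1-\rho^2}\,\|C(\hat\theta_t-\theta)\|_{\Omega_t}\ge c\rho\sqrt{\gamma_t}.$$

## 7 Application: Linear Bandits

MK's UCB algorithm builds the interval (1) for each arm $x$, with $C=\Phi(x)^\top$ and a common error level $\delta_0$. It then plays the arm with the largest upper endpoint. Their Theorem 4 claims regret $O(\sqrt{Td\log(T(|\mathcal X|+1)/\delta)})$ for a finite arm set $\mathcal X$ in dimension $d$.

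**Proposition 6 (Linear regret).** *For every $\delta_0\in(0,1)$ there is an instance with two arms in $\mathbb R^2$ on which this algorithm has regret $3T/10$ for every $T$, with probability one.*

The proof is in Appendix C. For the variant that uses $W_t$ in place of $\Omega_t$, Proposition 5 refutes the general confidence bound on which MK's analysis relies. We do not determine the regret of that variant.

## 8 Conclusion

The adaptive ellipsoid of MK is valid for the aliased functional $C_t\theta$, which equals $C\theta$ under orthogonal designs. For general designs, covering $C\theta$ costs an additional $\rho_t\bar\beta_t$ in the information norm, and this cost is attained in the worst case. Since $\rho_t$ is computed from two $p\times p$ matrices, an experimenter can monitor it while choosing queries.

# Supplementary Material

## A Proofs of the Confidence Bounds

**Normalization.** Replacing $C$ by $TC$, with $T$ invertible, sends $Z$ to $ZT^{-1}$ and $C_t$ to $TC_t$. It sends each $D\in\{S,\Omega,W\}$ to $T^{-\top}DT^{-1}$. All statements about the ridge estimator are unchanged, so we may assume $\lambda S=I_p$. Set

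$$u=\sqrt\lambda V_0^{1/2}\theta,\qquad B=\frac{CV_0^{-1/2}}{\sqrt\lambda},\qquad A=\frac{XV_0^{-1/2}}{\sigma\sqrt\lambda},\qquad\eta=\frac\epsilon\sigma,\qquad G=I+A^\top A.$$

Write $a_i^\top$ for the rows of $A$. Then $\|u\|\le1$, $BB^\top=I_p$ and $y/\sigma=Au+\eta$. The definitions in Section 3 become

$$Z=\sigma AB^\top,\qquad J=\sigma\sqrt\lambda\,A(I-B^\top B),\qquad\Omega=BGB^\top,\qquad W^{-1}=BG^{-1}B^\top.$$

Also $\gamma^C=\log\det\Omega$ and $\gamma=\log\det G$. The last determinant is taken on any finite-dimensional subspace containing the $a_i$.

The normalized ridge estimate is $A^\top(I+AA^\top)^{-1}y/\sigma=G^{-1}A^\top y/\sigma$. Its error $e=\sqrt\lambda V_0^{1/2}(\hat\theta-\theta)$ therefore satisfies

$$Ge=A^\top\eta-u,\qquad Be=C(\hat\theta-\theta).\tag{2}$$

### A.1 Adaptive designs

We use Ville's inequality: a nonnegative supermartingale with constant initial value $M_0>0$ satisfies $\mathbb P(\exists t:M_t\ge M_0/\delta)\le\delta$.

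**Lemma 1.** *Let $(a_t)$ be any predictable sequence in a separable Hilbert space, let $u$ be a fixed vector there, and let $\eta_t=\epsilon_t/\sigma$. Put*

$$G_t=I+\sum_{i\le t}a_ia_i^\top,\qquad r_t=\sum_{i\le t}\eta_ia_i-u.$$

*With probability at least $1-\delta$, for all $t\ge0$,*

$$\|r_t\|_{G_t^{-1}}^2\le\|u\|^2+\log\det G_t+2\log(1/\delta).$$

*Proof.* Let $q_t=\|r_t\|_{G_t^{-1}}^2$ and $M_t=e^{q_t/2}/\sqrt{\det G_t}$. The scalars

$$m=a_t^\top G_{t-1}^{-1}r_{t-1},\qquad w=a_t^\top G_{t-1}^{-1}a_t$$

are $\mathcal F_{t-1}$-measurable. The rank-one update formulas give $\det G_t=(1+w)\det G_{t-1}$ and

$$q_t-q_{t-1}=2m\eta_t+w\eta_t^2-\frac{(m+w\eta_t)^2}{1+w}=\eta_t^2-\frac{(\eta_t-m)^2}{1+w}.$$

Thus $M_t/M_{t-1}$ is the ratio of the $\mathcal N(m,1+w)$ and $\mathcal N(0,1)$ densities at $\eta_t$. Since $\mathcal N(m,1+w)=\mathcal N(m,w)*\mathcal N(0,1)$,

$$\frac{M_t}{M_{t-1}}=\mathbb E_{h\sim\mathcal N(m,w)}\,e^{h\eta_t-h^2/2}.$$

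By Tonelli's theorem and sub-Gaussianity, this has conditional mean at most one. Apply Ville's inequality with $M_0=e^{\|u\|^2/2}$. ∎

**Proof of Theorem 3.** Define

$$R=\Omega^{-1}BG-B=\Omega^{-1}BG(I-B^\top B)=\frac{\Omega^{-1}Z^\top J}{\sigma^2\sqrt\lambda}.$$

By Definition 1, $C_t(\hat\theta-\theta)=(B+R)e=\Omega^{-1}BGe$.

(a) Applying $B$ to the first equation in (2) gives

$$\|C_t(\hat\theta-\theta)\|_\Omega=\|BGe\|_{\Omega^{-1}}=\Big\|\sum_{i\le t}\eta_iBa_i-Bu\Big\|_{\Omega^{-1}}.$$

Since $\Omega=I_p+\sum_{i\le t}(Ba_i)(Ba_i)^\top$, Lemma 1 for the vectors $Ba_i$ and $Bu$ bounds this by $\beta_t$. At orthogonal times $C_t=C$, and (1) follows from $\sqrt{1+x}\le1+\sqrt x$.

(b) By (2) and Lemma 1 for $a_i$ and $u$, with probability at least $1-\delta'$ we have $\|e\|_G\le\bar\beta_t$ for all $t$. Expanding the definition of $R$ gives

$$RG^{-1}R^\top=\Omega^{-1}-2\Omega^{-1}+W^{-1}=W^{-1}-\Omega^{-1}.\tag{3}$$

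Hence $W\preceq\Omega$, with equality exactly when $R=0$. This proves the assertions after Definition 1.

Let $D$ be $\Omega$ or $W$. On the intersection of the two events,

$$\|Be\|_D\le\|(B+R)e\|_\Omega+\|Re\|_D\le\beta_t+\|D^{1/2}RG^{-1/2}\|_{\rm op}\,\bar\beta_t.$$

By (3), the squared operator norm is $\lambda_{\max}(D(W^{-1}-\Omega^{-1}))$. This equals $\rho_t^2/(1-\rho_t^2)$ for $D=\Omega$, and $\rho_t^2$ for $D=W$. ∎

### A.2 Fixed designs

**Lemma 2.** *If $Q$ is a deterministic $p\times t$ matrix with $\|Q\|_{\rm op}\le1$, then $\mathbb P(\|Q\eta\|^2\ge\xi(\delta))\le\delta$.*

*Proof.* Iterated conditioning gives $\mathbb Ee^{v^\top\eta}\le e^{\|v\|^2/2}$ for fixed $v$. Put $r=\sqrt{\log(1/\delta)/p}$, so that $\xi/p=1+2r+2r^2\le e^{2r}$, and put $s=1-p/\xi$. For an independent $g\sim\mathcal N(0,I_p)$,

$$\mathbb Ee^{s\|Q\eta\|^2/2}=\mathbb Ee^{\sqrt s\,g^\top Q\eta}\le\mathbb Ee^{s\|g\|^2/2}=(\xi/p)^{p/2}\le e^{pr}.$$

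Since $s\xi/2=pr+pr^2$, Markov's inequality gives the bound $e^{-pr^2}=\delta$. ∎

**Proof of Theorem 1.** The matrix $Q=W_\dagger^{1/2}L$ satisfies $QQ^\top=I_p$, and

$$W_\dagger^{1/2}(Ly-C\theta)=\sigma Q\eta-W_\dagger^{1/2}(C-LX)\theta.$$

The last term has norm at most $\nu_*/\sqrt\lambda$. Apply Lemma 2 and the triangle inequality. ∎

**Proof of Proposition 2.** The operator $U=W^{1/2}BG^{-1/2}$ satisfies $UU^\top=I_p$. By (2),

$$W^{1/2}Be=UG^{-1/2}A^\top\eta-UG^{-1/2}u.$$

Because $G=I+A^\top A$, both $G^{-1/2}A^\top$ and $G^{-1/2}$ are contractions. So Lemma 2 applies to the first term, and the second has norm at most one. ∎

## B Proofs of Sharpness

**Proof of Proposition 4.** Replication preserves orthogonality, so statement 1 implies statement 2 by Theorem 3(a).

Assume statement 2. Let $M=A^\top A$ for one copy of the design, so that $G=I+nM$ after $n$ copies. Let $z$ be a unit eigenvector of $BMB^\top$ with eigenvalue $\mu$, and put $v=B^\top z$. Then $\|v\|=1$ and $v^\top Mv=\mu$. It suffices to show $Mv=\mu v$. Applied to an eigenbasis, this gives $(I-B^\top B)MB^\top=0$, which is $J^\top Z=0$.

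The case $\mu=0$ follows from $M\succeq0$, so let $\mu>0$. The left side of (1) is at least $\sqrt{n\mu}\,|v^\top e|$. By (2),

$$v^\top e\sim\mathcal N\big(-v^\top G^{-1}u,\ n\,v^\top MG^{-2}v\big).$$

Let $v_0$ be the projection of $v$ onto $\ker M$. If $v_0\ne0$, choose an admissible $\theta$ with $v_0^\top u\ne0$. The mean then tends to $-v_0^\top u$. For large $n$, the left side of (1) is thus at least a constant times $\sqrt n$ with probability at least $1/2$. The right side is $O(\sqrt{\log n})$, a contradiction for $\delta<1/2$. Hence $v$ lies in the range of the finite-rank operator $M$.

Now take $u=0$, and let $\tau_n$ be the variance of $\sqrt{n\mu}\,v^\top e$. For fixed $n$ and $\delta\to0$, the radius in (1) is $(1+o(1))\sqrt{2\log(1/\delta)}$. A centered Gaussian of variance $\tau_n$ exceeds this with probability $\delta^{1/\tau_n+o(1)}$, so $\tau_n\le1$. Letting $n\to\infty$ and writing $M^\dagger$ for the pseudoinverse, we obtain

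$$(v^\top Mv)(v^\top M^\dagger v)\le1=(v^\top v)^2.$$

This forces equality in the Cauchy–Schwarz inequality for $M^{1/2}v$ and $(M^\dagger)^{1/2}v$. These vectors are therefore parallel, and $Mv=\mu v$. ∎

**Proof of Proposition 5.** Take $V_0=I$, $\lambda=\sigma=1$, $\theta=0$, and independent uniform signs as noise. Let $f_0,\dots,f_d$ be an orthonormal basis, and let $C=f_0^\top$. The constants $s,\alpha,k>0$ are chosen below, independently of $d$.

First query $sf_1,\dots,sf_d$, and form the unit vector $h=d^{-1/2}\sum_{i=1}^dy_if_i$. At time $t=d+1$, query $\alpha f_0+kh$.

Put $b=1+s^2$. The plane spanned by $f_0$ and $h$ is invariant under $G$ and contains $A^\top y$. On its orthogonal complement $G=bI$. In the basis $(f_0,h)$,

$$G=\begin{pmatrix}1+\alpha^2&\alpha k\\\alpha k&b+k^2\end{pmatrix},\qquad A^\top y=\begin{pmatrix}\alpha\epsilon_t\\s\sqrt d+k\epsilon_t\end{pmatrix}.$$

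This block has determinant $\Delta=b(1+\alpha^2)+k^2$. Consequently,

$$\Omega_t=1+\alpha^2,\qquad W_t=\frac\Delta{b+k^2},\qquad\rho_t^2=\frac{\alpha^2k^2}{(1+\alpha^2)(b+k^2)},$$

$$\gamma_t=(d-1)\log b+\log\Delta,\qquad C\hat\theta_t=\frac{\alpha(b\epsilon_t-ks\sqrt d)}\Delta.$$

As $d\to\infty$, uniformly over the signs,

$$\frac{W_t(C\hat\theta_t)^2}{\rho_t^2\gamma_t}\longrightarrow\frac{1+\alpha^2}\Delta\cdot\frac{s^2}{\log(1+s^2)}.\tag{4}$$

For large $\alpha$, define $k$ by $k^2/(b+k^2)=\rho^2(1+\alpha^{-2})$, which makes $\rho_t=\rho$. As $\alpha\to\infty$ and $s\to0$, this $k$ stays bounded, so the right side of (4) tends to one. Fix $\alpha$ and $s$ for which it exceeds $c^2$. This gives the inequality in the proposition. The equality follows from $W_t=(1-\rho^2)\Omega_t$. ∎

## C Proof for Linear Bandits

**Proof of Proposition 6.** Take $V_0=I$, $\lambda=1$, and independent noise uniform on $\{-\sigma,\sigma\}$. The arms and parameter are

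$$a=(1,0),\qquad b=(1/2,3/4),\qquad\theta=(3/5,4/5).$$

The mean rewards are $3/5$ and $9/10$. For arm $x$, the interval (1) has half-width $\|x\|\psi(N_x)$, where

$$N_x=1+\sum_{i\le t}\frac{(x^\top x_i)^2}{\sigma^2\|x\|^2},\qquad\psi(N)=\frac{1+\sqrt{\log N+2\log(1/\delta_0)}}{\sqrt N}.$$

Since $\psi(N)\to0$, we can fix $\sigma\le1/20$ such that $\psi(N)<1/4$ for all $N\ge1+4/(13\sigma^2)$.

Initially both estimates vanish and $\|a\|>\|b\|$, so $a$ is played. Suppose that the first $t\ge1$ plays were all $a$. Then $\hat\theta_t=(m,0)$, where

$$m=\frac{\sum_{i\le t}y_i}{t+\sigma^2}\ge\frac{3/5-\sigma}{1+\sigma^2}\ge\frac12,$$

and $N_b=1+4t/(13\sigma^2)$. The upper endpoint for $b$ is less than $m/2+1/4\le m$, while that for $a$ exceeds $m$. So $a$ is played again. By induction it is played forever, at a regret of $3/10$ per round. ∎
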